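# A Sharp Approximation Threshold for the Non-Uniform Sampling Problem in Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract—** A sensor observes a linear Gaussian system and may be sampled at only $p$ of $N$ times. The times are chosen offline to minimize the total mean square error (MSE) of the Kalman filter. We determine how well this can be done in polynomial time in terms of one number $\iota$, the largest log-determinant information per sample that $p$ samples can collect. For every system with nonsingular measurement noise and every fixed $\varepsilon>0$, a deterministic algorithm comes within a factor $(1+\varepsilon)e^{\iota}$ of the optimum. It needs no stability, positivity or supermodularity. Conversely, for every fixed $\iota>0$, no polynomial-time algorithm achieves $e^{\iota}-\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for time-invariant systems with one scalar sensor, when the state dimension and initial covariance are unrestricted. As $p$ grows, $e^\iota$ is also the exact worst-case gap between the problem and its standard convex relaxation.

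## I. INTRODUCTION

A sensor that runs on a battery or shares a channel cannot report at every time step. Its designer must decide when it reports. We study the version of this question posed by Hartman and Baras [1], which has the following components:

- The state follows a discrete-time linear equation driven by Gaussian noise.
- One sensor, with scalar or vector output, can be sampled at most $p$ times.
- The sampling times are fixed in advance.
- The cost is the MSE of the Kalman filter, summed over the horizon.

Two difficulties motivate [1]. Relaxations of the problem are tractable, but their distance from the true optimum is not controlled. Supermodularity gives a guarantee, but [1] obtains it only under restrictions on the signs of the system matrices and on the noise covariances. We bound the relaxation gap without these restrictions, and we show that the bound is also the limit of efficient computation.

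Section II formulates the problem. Sections III-A to III-C give the algorithm and its guarantee, Section III-D treats long horizons, and Section III-E gives the matching lower bounds. Section IV works out examples and Section V concludes.

**Problem:** Find, in polynomial time, $p$ sampling times whose total MSE is within the smallest possible factor of the optimum.

**Sampling for the Kalman Filter:** The convex relaxation replaces a few accurate samples by many weak ones with the same total precision. This is optimistic, because a real sample delivers its precision all at once and in a fixed direction. For a scalar sensor, we show that the loss is governed by the geometric mean, over the samples, of the ratio of innovation variance to noise variance. The largest value of this mean is $e^\iota$.

**Literature Review:** A supermodularity argument, as in [1], [2], bounds the greedy cost by $(1-1/e)J^*+J(\emptyset)/e$. Here $J^*$ is the optimum and $J(\emptyset)$ is the cost of never sampling, which can be exponentially larger than $J^*$ for an unstable system. Tzoumas et al. [3] obtain supermodularity by replacing the MSE with a log-determinant. Chamon et al. [4] keep the MSE and prove approximate supermodularity, with constants that depend on the system. Ye et al. [5] rule out constant-factor approximation for a different problem, the choice of a fixed set of sensors.

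The relaxation we use is standard [6]. Le Ny et al. [7] show that its continuous-time analogue can be approached by arbitrarily fast switching. Maity, Hartman and Baras [8] round it for the problem of choosing one sensor per step, with an additive bound that grows with the dimension. Independent random sampling can have unbounded expected error for unstable systems [9]. Choe and Han [10] give computable upper and lower bounds on the expected error of Poisson sampling.

The closest work concerns a single estimate made after all the data have arrived. Building on [11], Dereziński et al. [12] round the relaxation with a determinantal point process. They lose a factor $1+8d/p+8\sqrt{\log(p/d)/p}$ when $p\ge4d$, where $d$ is an effective dimension. In that setting their bound can be smaller than ours. The total filtering error, however, involves $N$ estimates, each made from a different initial part of the schedule.

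We follow the outline of [12]: shrink the weights, bound the expected covariance, and bound the sample count. For a scalar sensor, our sampling probability at time $k$ is the conditional probability of the last index in their process on $\{0,\dots,k\}$. Charging samples to a log-determinant comes from online row sampling [13]. The cancellation obtained by sampling in proportion to a residual variance also underlies randomly pivoted Cholesky [14]. We remove randomness by pessimistic estimators [15].

**Contribution:** Theorem 1 rounds any fractional schedule to at most $p$ samples, with a loss that depends on the system only through the information per sample. Theorem 2 shows that the factor $e^\iota$ is exact for every $\iota>0$. It is the worst-case relaxation gap for large $p$ and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the threshold for polynomial-time approximation. We know of no earlier matching bounds for the total filtering error. The lower bounds use systems of growing dimension with a correlated initial state.

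## II. PROBLEM FORMULATION

### A. Dynamics and Measurement Model

Consider
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k=0,\dots,N-1 .$$
The vectors $x_0,w_k,v_k$ are independent, centered and Gaussian, with covariances $\Sigma_0\succeq0$, $W\succeq0$ and $V\succ0$. Rescaling the output, we take $V=I$. For statements about running time, the data are rational and $N$ is written in unary. Logarithms are natural.

### B. Non-Recursive Formulation

Write $x_k=L_kg$ for a standard Gaussian vector $g$, and put $\Phi_k=CL_k$. Let $\pi\in[0,1]^N$, and suppose that the measurement at time $k$ has noise covariance $I/\pi_k$. Weight zero means no measurement. The filtering covariance, the total MSE and the information are
$$P_k(\pi)=L_k\Big(I+\sum_{j\le k}\pi_j\Phi_j'\Phi_j\Big)^{-1}L_k',\qquad J(\pi)=\sum_k\operatorname{tr}P_k(\pi),$$
$$D(\pi)=\log\det\Big(I+\sum_j\pi_j\Phi_j'\Phi_j\Big).$$
Thus $D$ is twice the mutual information between the trajectory and the measurements. The formulas show that $D$ is nondecreasing, that $\operatorname{tr}P_k$ is convex and nonincreasing, and that
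$$P_k(\pi/c)\preceq cP_k(\pi)\qquad(c\ge1).\tag{1}$$

We also need the effect of changing one weight $\pi_k=t$ with the others fixed. The determinant lemma and the Woodbury identity give, for $l\ge k$,
$$D|_{t}=D|_{0}+\log\det(I+t\tilde Z),\tag{2}$$
$$P_l|_{t}=P_l|_{0}-t\,H_l(I+tZ_l)^{-1}H_l'.\tag{3}$$
Here $\tilde Z$ is the covariance of $Cx_k$ given all the other measurements. The matrices $Z_l$ and $H_l$ are the covariance of $Cx_k$ and the cross-covariance of $x_l$ with $Cx_k$, given the other measurements up to time $l$.

### C. Sensor Sampling Model

A *schedule* is a set $S\subseteq\{0,\dots,N-1\}$, which we identify with its indicator vector. The *fractional schedules* form the set
$$\mathcal P=\Big\{\pi\in[0,1]^N:\ \sum_k\pi_k\le p\Big\}.$$

### D. Optimization Formulation

The sampling problem and its convex relaxation are
$$J^*=\min_{|S|\le p}J(S),\qquad J_{\rm rel}=\min_{\pi\in\mathcal P}J(\pi)\le J^*.$$

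## III. MAIN RESULT

### A. Information per Sample

**Definition III.1.** The information per sample of a fractional schedule, and of the instance, are
$$\iota(\pi)=\frac{D(\pi)}p,\qquad \iota^*=\max_{|S|\le p}\frac{D(S)}p .$$

The number $p\iota^*$ is the optimal value of the submodular log-determinant problem. By (2),
$$D(S)=\sum_{k\in S}\log\det\big(I+CP_k^-(S)C'\big),$$
where $P_k^-$ is the prediction covariance. For a scalar sensor, $e^{\iota^*}$ is therefore at most one plus the largest prior signal-to-noise ratio.

It can be much smaller. Suppose that some schedule $S_0$ with $|S_0|\le p$ keeps $\log\det(I+CP_k^-(S_0)C')\le\lambda$ at all times. Then $D(S)\le D(S\cup S_0)\le2p\lambda$ whenever $|S|\le p$. So $\iota^*\le2\lambda$, however large the prior variance is.

**Theorem 1.** *Let $p\ge2$. A deterministic polynomial-time algorithm, given any system of Section II and any $\pi\in\mathcal P$, returns a schedule $S$ with $|S|\le p$ and*
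$$J(S)\le\gamma_p\,\exp\big(\min\{\iota(\pi),\iota^*\}\big)\,J(\pi).$$
*Here $\gamma_p=1+O\big(\sqrt{\log p/p}\big)$ depends only on $p$.*

**Corollary 1.** *For each fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a feasible schedule with $J(S)\le(1+\varepsilon)e^{\iota^*}J^*$.*

*Proof:* If $p$ is below a constant depending on $\varepsilon$, use exhaustive search. Otherwise solve the convex relaxation to a small relative error and apply Theorem 1. ∎

### B. Rounding at a Fixed Time

Fix $c\ge1$ and $\theta\in(0,1)$, and put
$$\kappa=c^\theta(1-\theta)^{-(1-\theta)}.$$
Suppose that the samples $S\subseteq\{0,\dots,k-1\}$ have been chosen. For a weight vector $u$, let $[S,u]_k$ equal $S$ before time $k$ and $u$ from time $k$ on. Define
$$U_k(S)=J\big([S,\pi/c]_k\big).$$
Let $Z=CP_k^-(S)C'$, and set
$$z=\lambda_{\max}(Z),\qquad w=\frac{\pi_k}c,\qquad q=\frac{w(1+z)}{1+wz}\in[0,1].\tag{4}$$
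The first lemma says that a full sample taken with probability $q$ is at least as good as a sample of weight $w$.

**Lemma 1.** $\;q\,U_{k+1}(S\cup\{k\})+(1-q)\,U_{k+1}(S)\le U_k(S)$.

*Proof:* The three weight vectors differ only at time $k$, where they equal $1$, $0$ and $w$. Their covariances before time $k$ agree. For $l\ge k$, apply (3). The conditioning that defines $Z_l$ includes $S$, so $Z_l\preceq Z\preceq zI$. Since $w\le1$, the function $\lambda\mapsto w(1+\lambda)/(1+w\lambda)$ is nondecreasing. Hence $q(I+Z_l)^{-1}\succeq w(I+wZ_l)^{-1}$, and
$$qP_l|_1+(1-q)P_l|_0\preceq P_l|_w .$$
Take traces and sum over $l$. ∎

The probability $q$ can be much larger than $\pi_k$. This happens only when $z$ is large, and then a sample uses up much of the available information. We track the available information in either of two ways:

- **(a)** $T_k(S)=D([S,\pi]_k)-D(S)$, with $\iota=\iota(\pi)$.
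- **(b)** $T_k(S)=p\iota-D(S)$, with any number $\iota\ge\iota^*$.

In both cases $T_0(\emptyset)=p\iota$, and $T_k(S)\ge0$ whenever $|S|\le p$. Define
$$M_k(S)=\kappa^{|S|}\exp\Big(\theta T_k(S)+\theta\sum_{j\ge k}\pi_j\Big).$$

**Lemma 2.** *In both cases,* $\;q\,M_{k+1}(S\cup\{k\})+(1-q)\,M_{k+1}(S)\le M_k(S)$.

The proof is in the Appendix.

### C. Greedy Algorithm

Choose
$$\theta=\sqrt{\frac{\log p}{2p}},\qquad \beta=e^{-p\theta^2}=p^{-1/2},\qquad c=e^{\iota+2\theta}.$$
If $U_0(\emptyset)=0$, then every $L_k$ vanishes and there is nothing to prove. Otherwise define
$$\Psi_k(S)=(1-\beta)\frac{U_k(S)}{U_0(\emptyset)}+\beta\frac{M_k(S)}{M_0(\emptyset)} .$$

> **Algorithm 1: Greedy rounding in time order**
>
> **Input:** the system, $p$, $\pi$, $\iota$, and the choice (a) or (b).
>
> 1. Set $S\leftarrow\emptyset$.
> 2. For $k=0,\dots,N-1$: if $\Psi_{k+1}(S\cup\{k\})<\Psi_{k+1}(S)$, add $k$ to $S$.
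>
> **Output:** $S$.

*Proof of Theorem 1:* By Lemmas 1 and 2, a convex combination of the two values compared at step $k$ is at most $\Psi_k(S)$. The algorithm takes the smaller one, so $\Psi_k\le\Psi_0=1$ throughout.

Since $-\log(1-\theta)>\theta$, we have
$$\log\kappa>\theta(\log c+1-\theta)=\theta(\iota+1+\theta).$$
Also $M_0(\emptyset)\le e^{\theta p(\iota+1)}$. If $|S|$ ever reached $p$, then
$$M_k(S)\ge\kappa^p>e^{p\theta^2}M_0(\emptyset)=M_0(\emptyset)/\beta,$$
which contradicts $\Psi_k\le1$. So the budget is respected. At the end $U_N(S)=J(S)$, and (1) gives
$$J(S)\le\frac{J(\pi/c)}{1-\beta}\le\frac{e^{2\theta}}{1-\beta}\,e^\iota J(\pi).$$

Run version (a) once. As $\iota^*$ is unknown, run version (b) for each $\iota\in\{0,1/p,\dots,\lceil D(\mathbf 1)\rceil/p\}$. One of these values lies in $[\iota^*,\iota^*+1/p]$. Return the best feasible output. This proves the bound with $\gamma_p=e^{2\theta+1/p}/(1-\beta)$.

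The number $D(\mathbf 1)$ is polynomially bounded in the input length, and each run evaluates polynomially many inverses and determinants. The strict inequality for $\log\kappa$ has slack of order $\theta^2$. Polynomially many bits of precision therefore suffice, at the cost of a factor $1+O(1/p)$ in $\gamma_p$. ∎

*Remark 1.* The proof uses only the formulas of Section II-B. It applies unchanged to time-varying systems and to weighted errors.

*Remark 2.* Extra samples can replace the factor $e^\iota$. In version (a) with $c=1$, the inequality $\Psi_N\le1$ gives
$$J(S)\le \frac{J(\pi)}{1-\beta},\qquad |S|\le\frac{(1+\theta)p+D(\pi)}{1-\theta}.$$
So about $D(\pi)$ additional samples close the gap.

### D. Long-Run Mean Square Error

Over a long horizon, the guarantee follows from one Riccati equation and no optimization is needed.

**Corollary 2.** *Let $(A,C)$ be detectable and $(A,W^{1/2})$ stabilizable. Fix $\alpha\in(0,1)$ and let $p=\lceil\alpha N\rceil$. Let $P$ be the stabilizing solution of*
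$$P=AP^+A'+W,\qquad P^+=P-PC'(\alpha^{-1}I+CPC')^{-1}CP .$$
*Let $S_N$ be the schedule that Theorem 1 produces from $\pi\equiv\alpha$. Then, for every $\Sigma_0$,*
$$\operatorname{tr}P^+\le\liminf_{N\to\infty}\frac{J^*}N\le\limsup_{N\to\infty}\frac{J(S_N)}N\le\det(I+\alpha CPC')^{1/\alpha}\operatorname{tr}P^+ .$$

*Proof:* Under these hypotheses the Riccati recursion converges to $P$ from every initial covariance [16]. Thus $J(\pi)/N\to\operatorname{tr}P^+$ and $\iota(\pi)\to\alpha^{-1}\log\det(I+\alpha CPC')$. Theorem 1 gives the upper bound.

For the lower bound, let $f_l(\pi_0,\dots,\pi_l)$ be $\operatorname{tr}P_l(\pi)$ computed with $\Sigma_0=0$. Revealing $x_{k-l}$ to the filter shows that $\operatorname{tr}P_k(S)$ is at least $f_l$ evaluated on the restriction of $S$ to $[k-l,k]$. Average over $k=l,\dots,N-1$. Each argument of $f_l$ has average at most $p/(N-l)$. Since $f_l$ is convex, continuous and nonincreasing, $\liminf J^*/N\ge f_l(\alpha,\dots,\alpha)$. Now let $l\to\infty$. ∎

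### E. Optimality of the Approximation Factor

Let $\mathcal C(\iota)$ be the class of instances in which

- the sensor is scalar and $W=0$;
- $A$ and $C$ have nonnegative entries, and $A$ is nilpotent;
- $\iota(\pi)\le\iota$ for every $\pi\in\mathcal P$.

The last condition bounds both quantities in Theorem 1. The state dimension and $\Sigma_0$ are unrestricted.

**Theorem 2.** *Fix $\iota>0$ and $\varepsilon_0>0$.*

*(i) The class $\mathcal C(\iota)$ contains instances with arbitrarily large $p$ and $J^*/J_{\rm rel}\ge e^\iota-\varepsilon_0$.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds a feasible schedule with $J(S)\le(e^\iota-\varepsilon_0)J^*$ on every instance of $\mathcal C(\iota)$.*

The construction hides the quantities to be estimated behind disturbances on $R$ separate time scales. Each scale carries information about $\delta=\iota/R$ per sample. Each also multiplies the effective noise of a real sample by about $1+\delta$, for a total of $e^\iota$. A thinly spread fractional schedule averages the disturbances out. A real schedule can avoid them only by solving a hard labeling problem.

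For a function on a finite set $\Omega$, write $\langle\cdot\rangle$ for its uniform average. A *density* is a function $\mu\ge0$ with $\langle\mu\rangle=1$. Lemmas 3 to 6 are proved in the Appendix.

**Lemma 3.** *For each $\zeta\in(0,1)$ there is a finite alphabet $\mathcal A$ for which the following is NP-hard. Given finite sets $\mathcal V,\Omega$ and densities $\mu_{v,a}$ on $\Omega$, for $v\in\mathcal V$ and $a\in\mathcal A$, distinguish between these cases.*

- *YES: For some labeling $a(v)$, the supports of the $\mu_{v,a(v)}$ together cover at most $\zeta|\Omega|$ points.*
- *NO: For every $Y:\Omega\to[0,1]$, $\ \operatorname{avg}_v\max_a\big(\langle Y\rangle-\langle\mu_{v,a}Y\rangle\big)_+\le\zeta$.*

**Parameters.** We choose these in the following order.

1. Take a small $\varepsilon$ with $1/\varepsilon$ an integer. Take $\zeta\le\varepsilon^2/\iota$ and a family of densities $\mu_{v,a}$.
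2. Take a rational $\rho>1$ close to $1$. Put $\delta=(\rho^2-1)/\varepsilon^2$ and $R=\lfloor(\iota-\varepsilon^2)/\delta\rfloor$. Then
$$\sum_{d\ge1}\rho^{-2d}=\frac1{\varepsilon^2\delta}.\tag{5}$$
3. Take an integer $L$, and a perfect square $b$ divisible by $|\Omega|$, so large that
$$\frac{R\log(1+\varepsilon\delta L)}{\varepsilon^2L}+\frac{\log(1+1/\varepsilon)}b\le\varepsilon^2.\tag{6}$$

**Time structure.** A *cell* of type $v$ consists of $b|\mathcal A|$ consecutive times, $b$ for each label. A time $s$ of type $v$ and label $a$ has density $\mu_s=\mu_{v,a}$. A block of level $0$ consists of one cell of each type. A block of level $j\ge1$ consists of $L$ consecutive blocks of level $j-1$, its *children*. Let $i_j(s)\in\{1,\dots,L\}$ be the position of the child containing $s$ within its level-$j$ block.

The horizon is one block of level $R$. Put $b_j=b|\mathcal V|L^j$ and $p=b_R$, so the budget is $b$ samples per cell on average.

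**Signal.** Each cell $Q$ has a *target* $\xi_Q$ of variance $1/\varepsilon$. Each block of level $j\ge1$ has $b_{j-1}/\varepsilon^2$ *lines*, divided into equal classes indexed by $\Omega$. Each line $\ell$ carries a disturbance $u_\ell$ of variance $\delta/\varepsilon$. All targets and disturbances are independent centered Gaussians.

The instance is drawn at random and then fixed. For each time $s$ and level $j$, draw a class with density $\mu_s$. Then draw a uniform line $\ell_j(s)$ of that class in the level-$j$ block of $s$. Also draw a uniform sign $\phi_s$. These choices are independent across times and levels. For $s\in Q$, the sensor measures $z_s$ in unit noise, where
$$z_s=\frac{\phi_s}{\sqrt b}\,\xi_Q+\sum_{j=1}^R\rho^{\,i_j(s)}u_{\ell_j(s)} .$$
Let $\mathcal J(\pi)$ be the average over cells of the variance of $\xi_Q$ given the measurements up to the end of $Q$.

**Lemma 4.** *If the support of $\pi\in\mathcal P$ meets at most a fraction $\tau\in(0,1]$ of the lines of each level, then $\iota(\pi)\le\tau R\delta+\varepsilon^2$. In particular, $\iota(\pi)\le\iota$ for all $\pi\in\mathcal P$.*

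**Lemma 5.** *Let $\pi$ be fixed before the draw, with values in $\{0,\alpha\}$ and total weight $b$ in each cell. If $\iota(\pi)\le\bar\iota$ for every draw, then $\mathcal J(\pi)\le1+10\alpha\bar\iota/\varepsilon$ with probability at least $9/10$.*

**Lemma 6.** *Suppose that the NO condition holds and that $\delta$ is small enough in terms of $\iota,\varepsilon,|\mathcal A|$. With probability at least $9/10$, every schedule with $|S|\le p$ has $\mathcal J(S)\ge e^\iota-o(1)$.*

Here and below, $o(1)$ is bounded by a function of $\iota$ and $\varepsilon$ that tends to zero with $\varepsilon$.

*Proof of Theorem 2:* We first realize the construction as a time-invariant system. Let $t_k=\xi_Q$ if $k$ is the last time of a cell $Q$, and $t_k=0$ otherwise. Set $z_k=t_k=0$ for $k\ge N$. For a small rational $\eta>0$, define
$$x_k=\Big((\eta^{i+1}z_{k+i})_{0\le i<N},\ (\eta^{i}t_{k+i})_{0\le i<N}\Big).$$
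Then $x_{k+1}=Ax_k$, where $A$ is $\eta^{-1}$ times a direct sum of two shift matrices. Also $z_k=Cx_k$ with $C=(\eta^{-1},0,\dots,0)$. Let $\Sigma_0$ be the covariance of $x_0$, which is rational. By Lemma 4 the instance lies in $\mathcal C(\iota)$.

Every coordinate of $x_k$ other than $t_k$ carries a factor $\eta$. An inverse-polynomial $\eta$ therefore gives, for all $\pi$,
$$\mathcal J(\pi)\le\frac bp\,J(\pi)\le\mathcal J(\pi)+\varepsilon .$$

For (i), take $|\mathcal V|=|\Omega|=1$ and $|\mathcal A|\ge\iota/\varepsilon^2$. The NO condition holds trivially. Apply Lemma 5 to $\pi\equiv1/|\mathcal A|$, together with Lemma 6. With positive probability, $\mathcal J(\pi)\le1+10\varepsilon$ while every feasible $S$ has $\mathcal J(S)\ge e^\iota-o(1)$. Take $\varepsilon$ small. Increasing $b$ makes $p$ arbitrarily large.

For (ii), start from Lemma 3. The numbers $R$ and $L$ are constants, so the construction takes polynomial time. In the YES case, sample the $b$ times with label $a(v)$ in each cell of type $v$. This schedule meets at most a fraction $\zeta$ of the lines of each level, so $\iota(S)\le2\varepsilon^2$ by Lemma 4. Lemma 5 with $\alpha=1$ gives $\mathcal J(S)\le1+20\varepsilon$ with probability at least $9/10$. In the NO case, Lemma 6 applies. For small $\varepsilon$, an $(e^\iota-\varepsilon_0)$-approximation would distinguish the two cases with bounded error. ∎

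## IV. EXAMPLES

The following values are computed from the formulas above. They are long-run factors. For small budgets, $\gamma_p$ is not negligible.

*The system of [1].* Here
$$A=\begin{bmatrix}0.5&1.7\\0&0.6\end{bmatrix},\qquad C=\begin{bmatrix}0.1&0.2\end{bmatrix},\qquad \Sigma_0=W=1.5I,\qquad V=5.1 .$$
The variance of $Cx_k$ increases to a limit below $0.4181$. Hence $e^{\iota^*}\le1.082$ at every sampling rate.

*A random walk.* Take $A=C=V=1$, $W=1/1010$ and $\alpha=0.1$. Then $P=0.1$, and the factor in Corollary 2 is $1.01^{10}<1.105$. In contrast, $J(\emptyset)/N$ and the prior signal-to-noise ratio are unbounded.

*An unstable system.* Take $A^2=1.02$, $C=V=1$, $W=21/10210$ and $\alpha=0.01$. Then $P=2.1$, and the factor is $1.021^{100}<8$. Independent sampling at this rate has unbounded expected error, because $(1-\alpha)A^2>1$.

*An exponential gap in a stationary system.* Take $A=0$, $C=V=1$ and $\Sigma_0=W$. Given $\iota>1$, put $\alpha=1-1/\iota$ and choose $W$ so that $1+\alpha W=e^{\alpha\iota}$. The factor in Corollary 2 is $e^\iota$. Every schedule has long-run cost at least $(1-\alpha)W$, while $P^+=W/(1+\alpha W)$. The true gap is therefore at least $e^{\iota-1}/\iota$.

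## V. CONCLUSIONS

The log-determinant is often optimized in place of the MSE because it is submodular. Our results show that its optimal value per sample also determines how well the MSE itself can be optimized in the worst case. A greedy rounding of the convex relaxation attains the factor $e^\iota$ as the budget grows. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method has a better guarantee in terms of $\iota$ alone.

The lower bound does not cover systems of fixed dimension or systems started in a stationary state, and better algorithms may exist for those classes. Schedules that react to the measured values are also outside our analysis.

## APPENDIX

### PROOF OF LEMMA 2

Write $T^0=T_{k+1}(S)$ and $T^1=T_{k+1}(S\cup\{k\})$. We first find $a\ge1$ with
$$T_k(S)\ge T^0+\log(1-\pi_k+\pi_ka),\qquad T^1\le T^0+\log\frac a{1+z}.\tag{7}$$
By (2), $D(S\cup\{k\})=D(S)+\log\det(I+Z)$. In case (b) we can therefore take $a=1$.

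In case (a), let $\tilde Z\preceq Z$ be the covariance of $Cx_k$ given $S$ and the later measurements with weights $\pi$. By (2),
$$T_k(S)=T^0+\log\det(I+\pi_k\tilde Z),\qquad T^1=T^0+\log\frac{\det(I+\tilde Z)}{\det(I+Z)} .$$
Each ordered eigenvalue of $\tilde Z$ is at most the corresponding eigenvalue of $Z$. Keeping only the largest eigenvalues gives (7) with $a=1+\lambda_{\max}(\tilde Z)$.

By (7), it remains to show that
$$q\kappa\Big(\frac a{1+z}\Big)^\theta+1-q\le\big[e^{\pi_k}(1-\pi_k+\pi_ka)\big]^\theta.\tag{8}$$
Put $r=1/(1+wz)$, so that $q=w(1+z)r$ and $1-q=(1-w)r$. The left side of (8) equals
$$r^\theta\Big[\Big(\frac q{1-\theta}\Big)^{1-\theta}(\pi_ka)^\theta+(1-q)^{1-\theta}(1-w)^\theta\Big].$$
By Hölder's inequality, this is at most
$$r^\theta\Big(1+\frac{\theta q}{1-\theta}\Big)^{1-\theta}(1-w+\pi_ka)^\theta\le\big[re^q(1-w+\pi_ka)\big]^\theta .$$
Since $q-w=(1-w)(1-r)\le1-r$, we have $re^q\le re^{1-r}e^w\le e^w$. Since $1-\pi_k+\pi_ka\ge1$ and $w\le\pi_k$, we have
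$$1-w+\pi_ka\le e^{\pi_k-w}(1-\pi_k+\pi_ka).$$
These two bounds give (8). ∎

### PROOF OF LEMMA 3

We use the hardness of Label Cover, which follows from the PCP theorem [17] and parallel repetition [18], in the regular form of [19]. An instance is a biregular bipartite graph on $(\mathcal V,\mathcal U)$ with a map $\psi_{vu}:\mathcal A\to\mathcal A'$ on each edge. Labels $a(v)$ and $a'(u)$ satisfy the edge if $\psi_{vu}(a(v))=a'(u)$. For each $\sigma>0$ there are alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\sigma$ can. Take $\sigma=\zeta^3/2$.

Let $n$ be a power of two with $|\mathcal U|/\zeta\le n<2|\mathcal U|/\zeta$. Let $\mathcal H$ be a pairwise independent family, of polynomial size, of maps $\mathcal U\times\mathcal A'\to\{1,\dots,n\}$. Put $\Omega=\mathcal H\times\{1,\dots,n\}$. Let $\mu_{v,a}$ be the density of
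$$\big(h,\ h(u,\psi_{vu}(a))\big),$$
where $h\in\mathcal H$ is uniform and $u$ is a uniform neighbor of $v$.

If a labeling satisfies every edge, then for each $h$ it produces at most $|\mathcal U|\le\zeta n$ second coordinates. This is the YES condition.

For the NO condition we use the calculation behind the leftover hash lemma [20]. Fix $Y$. Let $a(v)$ attain the maximum in the NO condition, and let $\mathcal V'$ be the set of $v$ for which that maximum is positive. For a uniform edge $(v,u)$, define
$$\nu(u_0,a')=\Pr\big[v\in\mathcal V',\ u=u_0,\ \psi_{vu}(a(v))=a'\big].$$
Regularity gives $\sum_{a'}\nu(u,a')\le1/|\mathcal U|$. Soundness gives $\sum_u\max_{a'}\nu(u,a')\le\sigma$. Hence $\|\nu\|_2^2\le\sigma/|\mathcal U|$.

Put $f=|\mathcal V|^{-1}\sum_{v\in\mathcal V'}\mu_{v,a(v)}$. Then $f(h,i)=n\sum_t\nu(t)\mathbf 1[h(t)=i]$. By pairwise independence, the variance of $f$ on $\Omega$ is at most $n\|\nu\|_2^2\le\zeta^2$. The quantity in the NO condition equals $\langle Y(\langle f\rangle-f)\rangle$, which is at most $\zeta$ by Cauchy–Schwarz. ∎

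### PROOF OF LEMMA 4

Take the normalized targets and disturbances as the coordinates of $g$. By Hadamard's inequality, $D(\pi)\le\sum_i\log(1+d_i)$, where the $d_i$ are the diagonal entries of $\sum_s\pi_s\Phi_s'\Phi_s$.

There are $p/b$ targets, and their entries sum to at most $p/(\varepsilon b)$. By concavity they contribute at most $(p/b)\log(1+1/\varepsilon)$.

Each level has $n=p/(\varepsilon^2L)$ lines. Their entries sum to at most $(\delta/\varepsilon)\rho^{2L}p=n\varepsilon\delta L\rho^{2L}$, and at most $\tau n$ of them are nonzero. They contribute at most
$$\tau n\log\Big(1+\frac{\varepsilon\delta L\rho^{2L}}\tau\Big)\le2\tau nL\log\rho+n\log(1+\varepsilon\delta L).$$
Since $2\log\rho\le\varepsilon^2\delta$, the first term is at most $\tau p\delta$. Sum over the levels and use (6). ∎

### PROOF OF LEMMA 5

The support of $\pi$ in a cell $Q$ has $b/\alpha$ times. Let $\phi$ be their sign vector. Let $K_Q$ be the covariance of the disturbance part of $z$ at these times, given the measurements in earlier cells. This matrix does not depend on $\phi$.

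The target $\xi_Q$ is independent of the disturbances and of the earlier measurements. Its posterior variance is therefore $1/(\varepsilon+X_Q)$, where
$$X_Q=\frac\alpha b\,\phi'(I+\alpha K_Q)^{-1}\phi\in[0,1].$$
Averaging over $\phi$ gives
$$E_\phi(1-X_Q)=\frac\alpha b\operatorname{tr}\big[\alpha K_Q(I+\alpha K_Q)^{-1}\big]\le\frac\alpha b\log\det(I+\alpha K_Q).$$
The chain rule for information gives $\sum_Q\log\det(I+\alpha K_Q)\le D(\pi)$. There are $p/b$ cells, so $E\operatorname{avg}_Q(1-X_Q)\le\alpha\bar\iota$. Now use Markov's inequality and the bound $1/(\varepsilon+X)\le1+(1-X)/\varepsilon$ on $[0,1]$. ∎

### PROOF OF LEMMA 6

Assume $\delta\le\varepsilon$. Fix $S$ with $|S|\le p$ before the draw. We take a union bound over $S$ at the end. All sums over times below are restricted to $S$.

**Step 1: a recursive lower bound.** Call $s\in S$ *alone at level $j$* if no other sample in its block of level $j-1$ uses the line $\ell_j(s)$. Define $r_R(s)=1$ and, for $j=R,\dots,1$,
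$$G_j(s)=\delta\sum_{\substack{s':\ \ell_j(s')=\ell_j(s)\\ i_j(s')<i_j(s)}}\frac{\rho^{-2(i_j(s)-i_j(s'))}}{r_j(s')},$$
$$\Delta_j(s)=\frac{\delta\,\mathbf 1[s\text{ alone at level }j]}{\varepsilon+G_j(s)},\qquad r_{j-1}(s)=r_j(s)+\Delta_j(s).$$
For $r\in[1,\infty)^S$, put
$$\Theta(r)=\operatorname{avg}_Q\Big(\varepsilon+\frac1b\sum_{s\in Q}\frac1{r(s)}\Big)^{-1}.$$
This function is nondecreasing in each coordinate, and it is Lipschitz in the $\ell^1$ norm with constant $1/(\varepsilon^2p)$. We claim that, for every draw,
$$\mathcal J(S)\ge\Theta(r_0).\tag{9}$$

Let $Q\subseteq B_0\subseteq\dots\subseteq B_R$ be a cell and the blocks containing it. Consider an estimator $\sum f_sy_s$ of $\xi_Q$ that uses no sample after $Q$. For a line $\ell$ of $B_j$, put $h_\ell=\sum_{\ell_j(s)=\ell}\rho^{i_j(s)}f_s$. By independence, the MSE is at least
$$\frac1\varepsilon\Big(1-\sum_{s\in Q}\frac{\phi_sf_s}{\sqrt b}\Big)^2+\sum_sf_s^2+\frac\delta\varepsilon\sum_{j=1}^R\ \sum_{\ell\text{ of }B_j}h_\ell^2.\tag{10}$$

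Suppose that $s\in B_{j-1}$ is alone at level $j$, on the line $\ell$. Every other sample $s'$ on $\ell$ with $f_{s'}\ne0$ lies in an earlier child of $B_j$. Solve the definition of $h_\ell$ for $f_s$ and apply Cauchy–Schwarz. With $s'$ ranging over the samples on $\ell$ in earlier children, this gives
$$f_s^2\le\Big(\frac\delta\varepsilon h_\ell^2+\sum_{s'}r_j(s')f_{s'}^2\Big)\frac{\varepsilon+G_j(s)}\delta .$$
Different such samples $s$ use different lines, and the samples $s'$ lie outside $B_{j-1}$. Therefore
$$\sum_{s\in B_j}r_j(s)f_s^2+\frac\delta\varepsilon\sum_{\ell\text{ of }B_j}h_\ell^2\ge\sum_{s\in B_{j-1}}r_{j-1}(s)f_s^2 .$$
Iterating from $j=R$ down to $1$, the last two terms of (10) sum to at least $\sum_{s\in Q}r_0(s)f_s^2$. Minimizing the resulting bound over $f$ gives the term of $\Theta(r_0)$ for $Q$. This proves (9).

**Step 2: a deterministic recursion.** We define a function $Y_B$ on $\Omega$ for every block $B$, starting from $Y_B=1$ at level $R$. For $s$ in a block $B$ of level $j$, put $\bar r_j(s)=\langle\mu_sY_B\rangle$. For the $i$th child $B'$ of $B$, put
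$$\Lambda_{B'}=\frac1{b_{j-1}}\sum_{s\in B'}\mu_s,\qquad \chi_{B'}=\mathbf 1[\Lambda_{B'}\le1/\varepsilon],$$
$$\bar G_{B'}=\frac{\varepsilon^2\delta}{b_{j-1}}\sum_{s\in B,\ i_j(s)<i}\rho^{-2(i-i_j(s))}\frac{\mu_s}{\bar r_j(s)},\qquad Y_{B'}=Y_B+\frac{(1-\varepsilon)\,\delta\,\chi_{B'}}{\varepsilon+\bar G_{B'}} .$$
Then $1\le Y_B\le1+\iota/\varepsilon$. Let $m_j$ be the average of $\langle\log Y_B\rangle$ over the blocks of level $j$. We show that
$$m_0\ge\iota-o(1).\tag{11}$$

We may assume $m_0\le\iota$, and then $m_j\le\iota$ for all $j$. Choose a block $B'$ of level $j-1$ and a point of $\Omega$ uniformly, and let $B$ be the parent of $B'$. The mean of $\Lambda_{B'}$ is $|S|/p\le1$. The mean of $Y_B\bar G_{B'}$ is also at most $1$, by (5) and the identity $\langle\mu_sY_B\rangle=\bar r_j(s)$.

By Markov's inequality, the event that $\chi_{B'}=1$ and $Y_B\le\varepsilon^{-1/2}$ has probability at least
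$$\gamma=1-\varepsilon-\frac{2\iota}{\log(1/\varepsilon)} .$$
On this event,
$$\log\frac{Y_{B'}}{Y_B}\ge\log\Big(1+\frac{(1-\varepsilon)\delta}{\sqrt\varepsilon+Y_B\bar G_{B'}}\Big).$$
The right side is convex and decreasing in $Y_B\bar G_{B'}$, whose conditional mean on the event is at most $1/\gamma$. Off the event, the left side is nonnegative. Jensen's inequality gives
$$m_{j-1}-m_j\ge\gamma\log\Big(1+\frac{(1-\varepsilon)\delta}{\sqrt\varepsilon+1/\gamma}\Big)=\delta\,(1-o(1)).$$
Summing over the $R$ levels proves (11).

**Step 3: use of the NO condition.** Let $Q$ be a cell of type $v$ in a block $B$ of level $0$. Put
$$F_Q=\min\Big\{\langle Y_B\rangle,\ \min_a\langle\mu_{v,a}Y_B\rangle\Big\}\ge1,\qquad n_Q=\frac{|S\cap Q|}b .$$
Then $\bar r_0(s)\ge F_Q$ for $s\in Q$, and $\operatorname{avg}_Qn_Q\le1$. The NO condition, applied to $\varepsilon(Y_B-1)/\iota$, gives
$$\operatorname{avg}_Q\big(\langle Y_B\rangle-F_Q\big)\le\zeta\iota/\varepsilon\le\varepsilon.$$
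The logarithm is concave, and it is 1-Lipschitz on $[1,\infty)$. So (11) yields $\operatorname{avg}_Q\log F_Q\ge\iota-o(1)$.

Put $\lambda=e^\iota$. For small $\varepsilon$, all $n\ge0$ and all $F\in[1,1+\iota/\varepsilon]$, we have
$$\frac1{\varepsilon+n/F}+\lambda n\ge\lambda\big(2+\log F-\iota-\sqrt\varepsilon\big).\tag{12}$$
To see this, let $x$ be the first term. The left side equals $x+\lambda F/x-\lambda\varepsilon F$, which is at least $2\sqrt{\lambda F}-\lambda\varepsilon F$. If $F\le\varepsilon^{-1/2}$, then (12) follows from $2\sqrt t\ge2+\log t$ with $t=F/\lambda$. For larger $F$, monotonicity in $F$ makes the left side at least $2\varepsilon^{-1/4}-\lambda\sqrt\varepsilon$, while the right side is $O(\log(1/\varepsilon))$.

Averaging (12) over the cells gives
$$\Theta(\bar r_0)\ge e^\iota-o(1).\tag{13}$$

**Step 4: comparison of the two recursions.** Let $\mathcal F_j$ be generated by the line choices at levels above $j$. It determines $r_j$. Define $\hat G_{B'}$ in the same way as $\bar G_{B'}$, with $r_j$ in place of $\bar r_j$.

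Let $s$ lie in a child $B'$ of a level-$j$ block $B$. Condition on $\mathcal F_j$ and on the line $\ell_j(s)$, whose class we call $\omega$. Another sample $s'\in B$ chooses this line with probability $\varepsilon^2\mu_{s'}(\omega)/b_{j-1}$. Hence $G_j(s)$ has mean $\hat G_{B'}(\omega)$, and $s$ is alone with probability at least $(1-\varepsilon)\chi_{B'}(\omega)$. Being alone and the value of $G_j(s)$ depend on different children, so they are independent. By Jensen's inequality,
$$E[\Delta_j(s)\mid\mathcal F_j]\ge(1-\varepsilon)\delta\Big\langle\frac{\mu_s\chi_{B'}}{\varepsilon+\hat G_{B'}}\Big\rangle\ge\bar r_{j-1}(s)-\bar r_j(s)-d_j(s),$$
where
$$d_j(s)=\delta\varepsilon^{-2}\big\langle\mu_s\chi_{B'}(\hat G_{B'}-\bar G_{B'})_+\big\rangle .$$

We have $\chi_{B'}\sum_{s\in B'}\mu_s\le b_{j-1}/\varepsilon$, and $(1/r-1/\bar r)_+\le(\bar r-r)_+$ for $r,\bar r\ge1$. Summing over all $B'$ and using (5) gives
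$$\sum_sd_j(s)\le\delta\varepsilon^{-3}\sum_s\big(\bar r_j(s)-r_j(s)\big)_+ .$$

For each $s$, the variables $\Delta_j(s)-E[\Delta_j(s)\mid\mathcal F_j]$ are martingale differences as $j$ decreases, and they are bounded by $\delta/\varepsilon$. Any partial sum of them has mean absolute value at most $\sqrt R\,\delta/\varepsilon\le\sqrt{\iota\delta}/\varepsilon$. Hence $\mathcal E_j=E\sum_s(\bar r_j(s)-r_j(s))_+$ satisfies
$$\mathcal E_j\le\frac{p\sqrt{\iota\delta}}\varepsilon+\delta\varepsilon^{-3}\sum_{i>j}\mathcal E_i .$$
The discrete Gronwall inequality gives $\mathcal E_0\le p\,\varepsilon^{-1}\sqrt{\iota\delta}\,e^{\iota/\varepsilon^3}$. Since $\Theta$ is monotone and Lipschitz, for small $\delta$ we obtain
$$E\,\Theta(r_0)\ge\Theta(\bar r_0)-\varepsilon.\tag{14}$$

**Step 5: all schedules at once.** On a given line, each child contains at most one sample that is alone. For such a sample, $\Delta_j$ is Lipschitz in $G_j$ with constant $\delta/\varepsilon^2$. Together with (5), this has two consequences.

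- With the level-$j$ lines fixed, the map $r_j\mapsto r_{j-1}$ is Lipschitz in $\ell^1$ with constant $1+\delta/\varepsilon^4$.
- Changing one choice $\ell_j(s)$ changes $r_{j-1}$ by at most $5\delta/\varepsilon^4$ in $\ell^1$. Indeed, in the child containing $s$ it affects $s$ and at most two other samples, each by at most $\delta/\varepsilon$. In later children it affects only the old and the new line, each by at most $\delta/\varepsilon^4$ in total.

So one choice changes $\Theta(r_0)$ by at most $K\delta/p$, where $K=5\varepsilon^{-6}e^{\iota/\varepsilon^4}$. At most $pR\le p\iota/\delta$ independent choices affect $\Theta(r_0)$.

McDiarmid's inequality [21] states that a function of independent variables with bounded differences $c_i$ falls more than $t$ below its mean with probability at most $\exp(-2t^2/\sum c_i^2)$. Therefore
$$\Pr\big[\Theta(r_0)<E\,\Theta(r_0)-\varepsilon\big]\le\exp\Big(-\frac{2\varepsilon^2p}{K^2\iota\delta}\Big).$$
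There are at most $2^N=2^{p|\mathcal A|}$ schedules. For $\delta$ small in terms of $\iota,\varepsilon,|\mathcal A|$, the union of these events has probability at most $1/10$. Outside it, (9), (13) and (14) give $\mathcal J(S)\ge e^\iota-o(1)$ for every feasible $S$. ∎
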